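# The relaxed loss of physics-informed neural networks for two-phase flow problems with solution-driven interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which flows are accepted by the least-squares loss of physics-informed neural networks (PINNs) for two-phase flow when the interface is carried by the network's own velocity. The lower semicontinuous envelope of the loss is computed exactly, in two and three dimensions and for arbitrary densities and viscosities. Under strong $L^2$ convergence of the velocity, it reduces to the Fisher–Rao action of the volume fraction of the fluid that drives the interface. The momentum equations, the force balance, the incompressibility of the other fluid, and the initial and boundary velocities all disappear. In particular, every motion that conserves the volume of the driving fluid is a limit of networks with vanishing loss. The cause is a thin sheet of interface that can be grown through the domain at negligible cost. Furthermore, under a bulk bound on the velocity, convergence of a subsequence to a weak solution is restored if the interface loss times a weighted interface area tends to zero. Boundedness of this product is shown to be insufficient.

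## 1. Introduction

Meshfree methods are attractive for two-phase flow because the sampling points can simply follow the interface. Zhai, Sun, Xie, Zhu and Zhang [1] represent each fluid by a neural network and minimize the squared residuals of the Navier–Stokes equations and of the interface, boundary and initial conditions. In their solution-driven case, the interface is advected by the velocity network of the inner fluid. The network therefore selects the sets on which its own residuals are measured. We ask how much of the model such a loss still enforces.

Error estimates for PINNs are available for one fluid [2], for stationary interfaces [3], and for moving interfaces [1,4]. The estimate of [1] compares the exact and computed velocities on one common family of subdomains. Its constant involves the Korn and trace constants of that family, and its proof uses a Lipschitz bound on the network. For a Hele-Shaw free boundary written as a polar graph, networks with small loss are constructed in [5].

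Several failures of residual minimization are also known. Finite collocation admits spurious minimizers [6], and the $L^2$ loss is unstable for some Hamilton–Jacobi–Bellman equations [7]. Esteve-Yagüe, Tsai and Osher [8] show that minimizing sequences for a stationary conservation law can converge to a function that is not a solution, with a positive infimum of the loss. None of these works describes the limits of a loss whose domain is generated by the unknown.

In this paper, we give such a description. Our results are:

1. an exact formula for the relaxed loss at every square integrable velocity and every volume fraction (Theorem 4.1);
2. a convergence theorem for an area-weighted loss, with no uniform regularity of the computed interfaces (Theorem 4.2);
3. an example showing that the area condition is sharp (Section 5.2).

The failure in Theorem 4.1 occurs with exact integration and strong convergence, and it persists without inertia. It is thus unrelated to overfitting and to the convective term.

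Several ideas in the proof come from other subjects. Prescribing a gradient at the price of many small jumps goes back to Alberti [9], and is close in spirit to holonomic approximation [10]. The amplification of a boundary flux by a large area is familiar from oscillating boundaries [11]. Moving a small set at little cost underlies the vanishing of geodesic distances [12,13]. The limiting action is the source term of the Hellinger–Kantorovich metric [14,15]. Lemma 4.7 is related to the microdroplet construction of Liu, Pego and Slepčev [16], who relax the kinetic action of moving shapes. The main new step is Lemma 4.5, which grows an arbitrarily large sheet while keeping a *second-order* residual and both interface residuals under control.

The model and the loss are given in Sections 2 and 3. The theorems are proved in Section 4. Section 5 contains two examples, and Section 6 concludes.

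Throughout, $Q=\Omega\times(0,T)$ and $\iint$ is the integral over $Q$. We write $\iint_{\Omega_i}=\int_0^T\!\int_{\Omega_i(t)}$, and similarly for other moving sets. Smooth means $C^\infty$, and area means $(d-1)$-dimensional measure.

## 2. Model description

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be bounded, open and convex. Let $\Omega_2(0)\Subset\Omega$ be enclosed by a smooth connected closed hypersurface $\Gamma(0)$, with indicator function $\chi_0$. Put $\Omega_1(t)=\Omega\setminus\overline{\Omega_2(t)}$. For constants $\rho_i,\mu_i>0$, define
$$
\sigma_i(v,p)=-pI+2\mu_i\mathbb Dv,\qquad 
\mathcal M_i(v,p)=\rho_i(\partial_tv+v\cdot\nabla v)-\operatorname{div}\sigma_i(v,p)-f_i,
$$
where $\mathbb Dv$ is the symmetric gradient. The two-phase flow problem reads
$$
\begin{cases}
\mathcal M_i(v_i,p_i)=0,\quad \operatorname{div}v_i=0&\text{in }\Omega_i(t),\\
v_1=v_2,\quad(\sigma_1-\sigma_2)n=Gn&\text{on }\Gamma(t),\\
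v_1=v^b&\text{on }\partial\Omega,\\
v_i(\cdot,0)=v^0&\text{in }\Omega_i(0).
\end{cases}\tag{2.1}
$$
The interface $\Gamma(t)$ moves with the fluid, and its unit normal $n$ points into $\Omega_2(t)$. The forces $f_i$ and the matrix field $G$ are smooth on $\overline Q$, while $v^0$ and $v^b$ are square integrable. The physical case is $G=0$. As in [1], there is no surface tension.

Let $u\in L^2(Q)^d$ and $\theta\in L^\infty(Q;[0,1])$. We say that $\theta$ is *transported by $u$ with growth rate $g$* if
$$
\iint\theta\,(\partial_t\varphi+u\cdot\nabla\varphi+g\varphi)+\int_\Omega\chi_0\,\varphi(\cdot,0)=0
\qquad\forall\varphi\in C_c^\infty(\mathbb R^d\times[0,T)).\tag{2.2}
$$
This identity determines $\theta g$. The Fisher–Rao action is
$$
\mathcal H(u,\theta)=\iint\theta g^2=\iint\frac{|\partial_t\theta+\operatorname{div}(\theta u)|^2}{\theta}
$$
if (2.2) holds for some $g\in L^2(\theta\,dx\,dt)$. Otherwise $\mathcal H(u,\theta)=+\infty$.

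We call $(u,\theta)$ a *weak solution* of (2.1) if the following hold. First, $u\in L^2(0,T;H^1(\Omega)^d)$ is divergence free with trace $v^b$. Second, $\theta$ takes values in $\{0,1\}$ and satisfies (2.2) with $g=0$. Third,
$$
\iint\Big[-\rho u\cdot\partial_t\Phi-\rho u\otimes u:\nabla\Phi+2\mu\,\mathbb Du:\mathbb D\Phi-f\cdot\Phi+\theta\operatorname{div}(G^T\Phi)\Big]=\int_\Omega\rho^0v^0\cdot\Phi(\cdot,0)\tag{2.3}
$$
for all divergence-free $\Phi\in C_c^\infty(\Omega\times[0,T))^d$. Here $\rho=(1-\theta)\rho_1+\theta\rho_2$, the functions $\mu$ and $f$ are defined likewise, and $\rho^0$ is the initial density.

## 3. PINNs/meshfree method

### 3.1. The least-squares formulation

A *trial state* is a collection $\mathcal U=(V_1,P_1,V_2,P_2)$ of smooth fields on $\mathbb R^d\times[0,T]$ such that the flow of $V_2$ keeps $\overline{\Omega_2(0)}$ inside $\Omega$. As in Algorithm 1 of [1], its subdomain $\Omega_2(t)$ and interface $\Gamma(t)$ are the images of $\Omega_2(0)$ and $\Gamma(0)$ under this flow. Let $\chi$ be the indicator of $\Omega_2(t)$, and let $V=(1-\chi)V_1+\chi V_2$.

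With fixed positive weights, the least-squares functional of [1] is
$$
\begin{aligned}
\mathcal R(\mathcal U)={}&\sum_{i=1}^2\omega_{\mathcal L_i}\iint_{\Omega_i}\big(|\mathcal M_i(V_i,P_i)|^2+|\operatorname{div}V_i|^2\big)+\omega_\Gamma\mathcal R_\Gamma(\mathcal U)\\
&+\omega_{\mathcal B}\iint_{\partial\Omega}|V_1-v^b|^2+\sum_{i=1}^2\omega_{\mathcal I_i}\int_{\Omega_i(0)}\rho_i|V_i(\cdot,0)-v^0|^2,
\end{aligned}
$$
where
$$
\mathcal R_\Gamma(\mathcal U)=\iint_\Gamma\Big(|V_1-V_2|^2+\big|(\sigma_1(V_1,P_1)-\sigma_2(V_2,P_2)-G)n\big|^2\Big).
$$
We also use a weighted area and a bulk norm,
$$
\mathcal A(\mathcal U)=\iint_\Gamma(1+|V_1|^2),\qquad 
\mathcal E(\mathcal U)=\sum_{i=1}^2\iint_{\Omega_i}\big(|\nabla V_i|^2+|V_i|^4\big).
$$

**Remark 3.1.** To define a trial state, it suffices to give a smoothly moving interface in $\Omega$ that starts at $\Gamma(0)$, together with fields that are smooth up to the boundary on each side, such that $V_2\cdot n$ is the normal speed. Any smooth extension of these fields generates the given interface.

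### 3.2. Neural network approximation

A *network state* is a trial state whose fields are $\tanh$ networks with one hidden layer of any width.

**Lemma 3.2.** For every trial state $\mathcal U$ there are network states $\mathcal U^k$ with $V^k\to V$ in $L^2(Q)$ and $\chi^k\to\chi$ in $L^1(Q)$, along which $\mathcal R,\mathcal R_\Gamma,\mathcal A,\mathcal E$ converge to their values at $\mathcal U$.

*Proof.* Such networks approximate any smooth function in $C^2$ on compact sets [17, Theorem 4.1]. The corresponding flows converge in $C^1$ on $\overline{\Omega_2(0)}$, uniformly in time. Hence the subdomains, normals and area elements converge. All integrands converge uniformly. ∎

## 4. Error analysis

We first recall two classical results.

**The disc theorem** [18, Chapter 8, Section 3]. Let $O\subset\mathbb R^d$, $d\ge2$, be open and connected. Any two orientation-preserving embeddings of a finite disjoint union of closed $d$-balls into $O$ differ by a compactly supported diffeomorphism of $O$.

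**Renormalization** [19, Section II]. If $u\in L^1_tW^{1,1}_{\rm loc}$ and a bounded function $\theta$ solves $\partial_t\theta+\operatorname{div}(\theta u)=0$, then $\partial_t\theta^2+\operatorname{div}(\theta^2u)=-\theta^2\operatorname{div}u$.

Write $\mathcal U^k\to(u,\theta)$ if $V^k\to u$ strongly in $L^2(Q)$ and $\chi^k\to\theta$ weakly-$*$ in $L^\infty(Q)$.

**Theorem 4.1.** For every $u\in L^2(Q)^d$ and $\theta\in L^\infty(Q;[0,1])$,
$$
\inf\Big\{\liminf_{k\to\infty}\mathcal R(\mathcal U^k):\ \mathcal U^k\text{ network states},\ \mathcal U^k\to(u,\theta)\Big\}=\omega_{\mathcal L_2}\,\mathcal H(u,\theta).
$$
The infimum is attained when it is finite. In particular, $(u,\theta)$ is a limit of network states with $\mathcal R\to0$ if and only if (2.2) holds with $g=0$.

The right-hand side does not involve $\rho_i,\mu_i,f_i,G,v^b$ or $v^0$.

**Theorem 4.2.** Let $\mathcal U^k$ be trial states with
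$$
\sup_k\mathcal E(\mathcal U^k)<\infty,\qquad\mathcal R(\mathcal U^k)\to0,\qquad\mathcal A(\mathcal U^k)\,\mathcal R_\Gamma(\mathcal U^k)\to0.
$$
Then a subsequence of $(V^k,\chi^k)$ converges strongly in $L^2(Q)$ to a weak solution of (2.1).

To prove Theorem 4.1, we cut each fluid into slabs of thickness $\eta$ by a much thinner sheet of the other fluid. A bulk residual of order one is then exchanged for jumps of order $\eta$ on an area of order $1/\eta$, at a cost of order $\eta$. The main difficulty is that the sheet must be produced from $\Gamma(0)$ by $V_2$ itself.

### 4.1. Preliminaries

For any vector field $W$,
$$
\begin{aligned}
\sigma_i(W,2\mu_i\operatorname{div}W)&=2\mu_i\big(\mathbb DW-(\operatorname{div}W)I\big),\\
\operatorname{div}\sigma_i(W,2\mu_i\operatorname{div}W)&=\mu_i(\Delta W-\nabla\operatorname{div}W).
\end{aligned}\tag{4.1}
$$
The second line vanishes if $W$ is a gradient.

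Next, let $z$ be a smooth function with $\nabla z\ne0$, and let $m$ be a smooth vector field. There are unique smooth $a$ and $q$ with
$$
a\cdot\nabla z=0,\qquad \mu_i|\nabla z|^2a-q\nabla z=m.\tag{4.2}
$$
Direct differentiation gives
$$
\sigma_i(za,q)\nabla z=m+O(|z|),\qquad\operatorname{div}\sigma_i(\tfrac12z^2a,zq)=m+O(|z|).\tag{4.3}
$$

Let $\mathbb T$ be a point if $d=2$ and a circle if $d=3$.

**Lemma 4.3.** Let $O$ be open and connected, and let $\Sigma_*\subset\partial O$ be an open piece of smooth hypersurface with $O$ on one side. Let $K\subset O$ be a finite union of disjoint closed axis-parallel cubes. For all small $\eta>0$ there is an embedded hypersurface $S\cong\mathbb T\times[0,1]$ with the following properties. It meets $\Sigma_*$ transversally along $\mathbb T\times\{0\}$ and otherwise lies in $O$. Its ends avoid $K$, and
$$
S\cap K=K\cap\{x_d\in\eta\mathbb Z\},\qquad \operatorname{area}(S)\le C/\eta .
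$$

*Proof.* Start with a short normal segment over a point of $\Sigma_*$, or a short normal cylinder over a small closed curve in $\Sigma_*$. Enlarge the cubes slightly to disjoint concentric cubes $K_l^+$, contained in disjoint smooth convex bodies in $O$. Small charts along the starting surface give disjoint orientation-preserving embeddings of these bodies, each pulling the surface back to the middle section orthogonal to $e_1$. The disc theorem moves these embeddings to the inclusions. We obtain a surface, independent of $\eta$, that meets each $K_l^+$ exactly in its middle section.

Fix a cube and center $x_1$ on it. Let $\alpha<\alpha^+$ be the half-sides of the cube and of $K_l^+$. In the cylinder $(-\alpha^+,\alpha^+)\times\mathbb R/2\mathbb Z$, choose a smooth simple closed curve that winds once around and meets $\{|x_1|\le\alpha\}$ exactly in the two segments at integer heights. It is the image of $\{x_1=0\}$ under the flow of a compactly supported nonautonomous field $(Z_1,Z_2)$. In $K_l^+$, apply the flow of
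$$
\zeta(x_2,\dots,x_d)\,(Z_1e_1+\eta Z_2e_d)(x_1,x_d/\eta),
$$
where $\zeta$ is a cutoff equal to $1$ near the projection of the smaller cube.

This flow changes $x_d$ by $O(\eta)$. Hence $\zeta=1$ along every trajectory that ends in the smaller cube, which gives the required intersection. After $x_d$ is rescaled by $1/\eta$, the flow is Lipschitz uniformly in $\eta$, and the middle section has area $O(1/\eta)$. Scaling back does not increase area. ∎

**Lemma 4.4.** For every $\gamma>0$ there are $\varrho\in(0,1)$ and a smooth function $\psi(y,z)$, compactly supported in the unit disc, such that
$$
\psi=y\ \text{ for }|y|,|z|\le\varrho,\qquad\partial_z\psi=0\ \text{ for }|z|\le\varrho,\qquad|\nabla\psi|\le C_0,\qquad\int_{\mathbb R^2}|\nabla^2\psi|^2\le\gamma.
$$
The constant $C_0$ is absolute.

*Proof.* Let $Y=(y,z)$ and $\psi_0=y\,\zeta(\Lambda^{-1}\log|Y|)$, where $\zeta=1$ on $(-\infty,-2]$ and $\zeta=0$ on $[-1,\infty)$. For $\Lambda\ge1$ we have $|\nabla\psi_0|\le C$. The Hessian is supported in $e^{-2\Lambda}\le|Y|\le e^{-\Lambda}$ and is bounded by $C/(\Lambda|Y|)$. Thus $\int|\nabla^2\psi_0|^2\le C/\Lambda$.

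Fix $\Lambda$ large and a cutoff $\alpha\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. Set
$$
\psi=\psi_0-\alpha(z/\delta)\big(\psi_0(y,z)-\psi_0(y,0)\big).
$$
Since $\psi_0$ is even in $z$, the subtracted term has gradient $O(\delta)$ and a bounded Hessian, on a support of measure $O(\delta)$. It vanishes near the origin. Take $\delta$ small and then $\varrho$ small. ∎

### 4.2. Growth of a sheet

Let $U$ be a Lipschitz velocity field on a time interval $I=[t_0,t_1]$, with flow $X_t$ and $X_{t_0}=\mathrm{id}$. Suppose that it transports a smooth interface $\Sigma(t)$ and is smooth on each side. Let $S\cong\mathbb T\times[0,1]$ be attached transversally to $\Sigma(t_0)$ along $\mathbb T\times\{0\}$ and lie otherwise in one of the fluids. Assume that $U$ is smooth near the whole trajectory of $S$.

Near $S$, choose coordinates $(c,y,z)\in\mathbb T\times\mathbb R^2$ such that
$$
S=\{z=0,\ 0\le y\le1\},\qquad\Sigma(t_0)=\{y=0\}.
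$$
We take $z$ to be the signed distance to a slight extension of $S$. Transport these coordinates by $X_t$, so that they are annihilated by $\partial_t^U=\partial_t+U\cdot\nabla$. For $0<\tau<|I|/4$, put $I_\tau=[t_0+2\tau,t_1-2\tau]$.

**Lemma 4.5.** Given $\tau$ and $\gamma>0$, there is $r_0>0$ such that the following holds for all small $s>0$. There is a smooth field $W$, supported within distance $O(s)$ of $X_t(S)$ and vanishing for $t$ near $\partial I\cup I_\tau$, with these properties.

(a) The interface $\Gamma(t)$ transported by $U+W$ from $\Sigma(t_0)$ ends at $\Sigma(t_1)$. It consists of a part of $\Sigma(t)$, a part of the *faces* $\{z=\pm r_0s,\ s\le y\le1\}$, and a remainder of area $O(s)$. On $\Gamma(t)$, the field $W$ vanishes outside the remainder.

(b) For $t\in I_\tau$, the faces are complete and enclose a layer of the other fluid. The remainder then lies within distance $O(s)$ of the ends of $X_t(S)$.

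(c) We have $|W|\le C$, the support of $W(\cdot,t)$ has measure $O(s^2)$, and
$$
\int_I\!\int\big(|W|^2+|\partial_tW|^2+|\nabla W|^2+|\Delta W-\nabla\operatorname{div}W|^2\big)\le C\gamma+O(s^2).
$$

Here $C$ is independent of $\gamma$ and $s$. The constants in $O(\cdot)$ are independent of $s$.

*Proof.* At each time, let $\hat y$ equal $y$ on $\{z=0\}$ and be constant along the integral curves of $\nabla z$. Near $X_t(S)$ it is smooth in $(x,t)$, and
$$
\nabla\hat y\cdot\nabla z=0,\qquad|\hat y-y|\le L|z|
$$
for some $L$. On $\{z=0\}$ we have $\nabla\hat y\cdot\nabla y=|\nabla\hat y|^2>0$. Hence $b=(\nabla\hat y\cdot\nabla y)^{-1}$ is smooth nearby. Take $\psi,\varrho$ from Lemma 4.4, and set $r_0=\varrho/(1+L)$ and $M=3+L$.

*Stage 1: a short fold, for $t_0\le t\le t_0+\tau$.* In the model plane, fix a compactly supported smooth isotopy, stationary near both end times, that pushes a finger out of the half-plane $\{y<0\}$. We require that in $\{y\ge1\}$ the final boundary consist of the segments $[1,M]\times\{\pm r_0\}$ and a cap in $[M,M+r_0]\times[-r_0,r_0]$. Let $H_0(y,z,t)$ be the first component of the inverse isotopy. Define
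$$
H=sH_0(y/s,z/s,t),\qquad\phi=-\frac{H\,\partial_t^UH}{|\nabla H|^2},\qquad W=\nabla\phi.
$$
On $\{H=0\}$ we have $\partial_t^UH+W\cdot\nabla H=0$, so $U+W$ transports this surface.

Now $\partial_t^UH=s\,\partial_tH_0$, and $|\nabla H|$ is bounded below. Therefore $\phi=s^2\phi_0(x,t,y/s,z/s)$, where $\phi_0$ is smooth, independent of $s$, and compactly supported in its last two variables. Thus $W=O(s)$ and $\nabla W,\partial_tW=O(1)$, on a set of measure $O(s^2)$. Also $\Delta W=\nabla\operatorname{div}W$.

*Stage 2: elongation, for $t_0+\tau\le t\le t_0+2\tau$.* Let $\ell(t)$ increase from $sM$ to $1$. Choose it constant near both end times, with two derivatives bounded independently of $s$. Prescribe the interface by extending the faces to $y=\ell(t)$ and translating the cap in $y$ accordingly. Set
$$
\Psi=s\,\psi\Big(\frac{\hat y-\ell}s,\frac zs\Big),\qquad W=\dot\ell\,b\,\nabla\Psi.
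$$
On the support of $W$ we have $|z|<s$ and $|y-\ell|<(1+L)s$, so $y>2s$. The support therefore meets only the faces and the cap, in an area $O(s)$.

At these points $|z|\le\varrho s$. Hence $W$ is parallel to $\nabla\hat y$, and $W\cdot\nabla z=0$. On the cap we also have $|\hat y-\ell|\le\varrho s$, which gives $W\cdot\nabla y=\dot\ell$. Thus $U+W$ transports the prescribed interface.

We have $|\nabla\Psi|\le C$, and
$$
\partial_kW_j-\partial_jW_k=\dot\ell\,(\partial_kb\,\partial_j\Psi-\partial_jb\,\partial_k\Psi).
$$
Consequently $\Delta W-\nabla\operatorname{div}W$ contains no third derivative of $\Psi$. On the support of $W$, the integrand in (c) is bounded by $C(1+s^{-2}|\nabla^2\psi|^2)$. Integration in the coordinates $(c,\hat y,z)$ proves (c).

Finally, put $W=0$ on $I_\tau$. On $[t_1-2\tau,t_1]$, use the same formulas, first with $\ell$ decreasing and then with the reversed model isotopy. ∎

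### 4.3. Removal of the residuals

For a smooth field $u$ with compact support in $\Omega\times[0,T]$, let $\chi^u$ be the indicator of the image of $\Omega_2(0)$ under its flow.

**Proposition 4.6.** For every such $u$ there are trial states with $V^k\to u$ in $L^2(Q)$, $\chi^k\to\chi^u$ in $L^1(Q)$, and
$$
\limsup_{k\to\infty}\mathcal R(\mathcal U^k)\le\omega_{\mathcal L_2}\iint\chi^u|\operatorname{div}u|^2.
$$

*Proof.* Fix $\varepsilon>0$. We then choose $\eta,\tau,\gamma,s$, in this order.

*Step 1: a base state.* Take $\tilde v\in C_c^\infty(\Omega)^d$ close to $v^0$ in $L^2$. Add to $u$ the field $\alpha(t/\delta)(\tilde v-u(\cdot,0))$, where $\alpha\in C_c^\infty(\mathbb R)$ and $\alpha(0)=1$. This field is bounded in $C^1_x$ and lives for a time $O(\delta)$. Its effect on $u$ in $L^2$, on the flow, and on the divergence integral tends to zero with $\delta$.

Next, add a smooth field that vanishes near $t=0$, is supported in a thin collar of $\partial\Omega$, and has trace close to $v^b$. Call the result $U_2$. Denote its subdomains by $D_i(t)$ and its interface by $\Sigma(t)$. Let $\Sigma_*(t)$ be the image of a small open patch of $\Gamma(0)$.

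Let $z$ be the signed distance to $\Sigma(t)$. Solve (4.2) with $i=1$ and
$$
m=\big(\sigma_2(U_2,0)-\sigma_1(U_2,0)+G\big)\nabla z.
$$
Choose a cutoff $0\le\zeta\le1$ supported in a thin neighborhood of $\Sigma(t)$. Let it vanish near $\overline{\Sigma_*(t)}$ and equal $1$ on $\Sigma(t)$ outside a slightly larger patch. Put
$$
U_1=U_2+\zeta za,\qquad\Pi_1=\zeta q,\qquad\Pi_2=0.
$$
On $\Sigma(t)$ we have $U_1=U_2$. By (4.3), the stress residual there has size $(1-\zeta)|m|$.

Write $(U,\Pi)=(U_i,\Pi_i)$ on $D_i(t)$. The field $U$ is Lipschitz, and $(U,\Pi)$ is smooth near $\Sigma_*(t)$. We make the choices above so that each of the following is at most $\varepsilon$: the initial, boundary and interface losses, the distances to $u$ and $\chi^u$, and the change in the divergence integral of fluid 2.

It remains to remove the bounded functions
$$
F=\mathcal M_i(U_i,\Pi_i)\ \text{ on }D_i(t),\qquad e=\mathbf 1_{D_1(t)}\operatorname{div}U_1.
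$$

*Step 2: insertion of sheets.* Choose a convex open set $\Omega'\Subset\Omega$ of nearly full measure that contains every $\overline{D_2(t)}$. Divide $[0,T]$ into intervals so short that trajectories starting in $\overline{\Omega'}$ stay in $\Omega$ during one interval. All modifications below vanish near the ends of each interval, so they join smoothly. We describe them on one interval $I=[t_0,t_1]$, with flow $X_t$.

Choose a finite union $K$ of disjoint closed axis-parallel cubes in $\Omega'\setminus\Sigma(t_0)$. Choose a smooth function $0\le\kappa\le1$, compactly supported in
$$
\{(x,t):t_0<t<t_1,\ x\in X_t(\operatorname{int}K)\}.
$$
Take $\Omega'$ large, the intervals short, and $K$ and $\{\kappa=1\}$ of nearly full measure. Summing over the intervals, we can then arrange
$$
\iint(1-\kappa)^2(|F|^2+e^2)\le\varepsilon.\tag{4.4}
$$

Apply Lemma 4.3 in each connected set $D_i(t_0)\cap\Omega'$, attaching the two surfaces at disjoint pieces of $\Sigma_*(t_0)$. Take $\tau$ so small that the time support of $\kappa$ lies inside $I_\tau$. Apply Lemma 4.5 to both surfaces, and let $W$ be the sum of the two fields. This fixes the new interface.

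In the new fluid $j$, start from
$$
\Big(U+\frac{\mu_2}{\mu_j}W,\ \ \Pi+2\mu_2\operatorname{div}W\Big).\tag{4.5}
$$
By (4.1), the stress tensor added by $W$ is *the same in both fluids*. It therefore cancels exactly in the interface residual. The velocity jump due to $W$ is bounded and is confined to an area $O(s)$. Since $W$ is bounded, Lemma 4.5(c) shows that it changes the bulk residuals by at most $C\gamma^{1/2}+O(s)$ in $L^2$. The region in which the fluid has changed has volume $O(s)$, and $(U,\Pi)$ is smooth there.

*Step 3: corrections in the slabs.* On $X_t(K)$, put $h=(X_t^{-1}x)_d$ and $N=\nabla h$. In the slab $l\eta<h<(l+1)\eta$, put $\xi=h-l\eta$. Then
$$
0<\xi<\eta,\qquad\nabla\xi=N,\qquad\partial_t^U\xi=0.
$$
In $D_i(t)$, solve (4.2) with $z=\xi$ and $m=\kappa F$. The coefficients $a,q$ do not depend on $l$ or $\eta$. Add to the fields of fluid $i$ the pair
$$
w=\nabla\phi+\tfrac12\xi^2a,\qquad\pi=2\mu_i\Delta\phi+\xi q,\qquad\text{where }\ \phi=-\frac{\kappa e\,\xi^2}{2|N|^2}.
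$$
On $\operatorname{supp}\kappa$, the surfaces $\{h\in\eta\mathbb Z\}$ lie inside the layer of the other fluid. Hence $(w,\pi)$ is smooth on the closure of fluid $i$.

The field $w$ has the form $\xi w_1+\xi^2w_2$, with smooth $w_1,w_2$ independent of $\eta$. Therefore
$$
w=O(\eta),\qquad\partial_t^Uw=O(\eta),\qquad\nabla w=O(1),\qquad\operatorname{div}w=-\kappa e+O(\eta).
$$
By (4.1) and (4.3),
$$
\operatorname{div}\sigma_i(w,\pi)=\kappa F+O(\eta),\qquad
\sigma_i(w,\pi)=2\mu_i\kappa e\Big(I-\frac{N\otimes N}{|N|^2}\Big)+O(\eta).
$$
It follows that
$$
\begin{aligned}
\mathcal M_i(U+w,\Pi+\pi)&=(1-\kappa)F+O(\eta),\\
\operatorname{div}(U+w)&=\operatorname{div}U-\kappa e+O(\eta),\\
\sigma_i(w,\pi)N&=O(\eta).
\end{aligned}\tag{4.6}
$$
On $\operatorname{supp}\kappa$, the sheet coordinate is $z=\pm(h-l\eta)$, so $N$ is normal to the faces. In $D_2(t)$ we have $e=0$ and thus $w\cdot N=0$. The normal component of $V_2$ on the interface is unchanged.

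*Step 4: corrections in the layers.* Consider a layer consisting of fluid $j$, with its coordinates $(c,y,z)$. Solve (4.2) with viscosity $\mu_j$ and
$$
m=(-1)^j\big(\sigma_1(U,\Pi)-\sigma_2(U,\Pi)-G\big)\nabla z.
$$
Inside the layer, add $(\lambda za,\lambda q)$. Here $0\le\lambda(y,t)\le1$ is smooth and compactly supported in $(0,1)\times\operatorname{int}I_\tau$. The faces have area at most $C/\eta$. We may therefore choose $\lambda$, independently of $s$, so that $\{\lambda\ne1\}$ has space-time measure at most $C\tau/\eta$ on the faces.

The added velocity is tangent to the faces, and it vanishes near both ends of the layer. By Remark 3.1, we have defined a trial state.

This last correction changes the bulk residuals by an amount bounded independently of $s$, on a volume $O(s)$. On the faces, (4.3) and (4.6) give
$$
|V_1-V_2|\le C\eta+O(s),\qquad|(\sigma_1-\sigma_2-G)n|\le C(1-\lambda)+C\eta+O(s),
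$$
where $C$ is independent of $\eta,\tau,\gamma,s$. On the remainder, both residuals are bounded independently of $s$. On the surviving part of $\Sigma(t)$, they are unchanged.

*Step 5: conclusion.* Combining these estimates with (4.4) and (4.6), we obtain
$$
\mathcal R\le\omega_{\mathcal L_2}\iint\chi^u|\operatorname{div}u|^2+C_1\varepsilon+C_2\Big(\eta+\frac\tau\eta\Big)+C_3\gamma^{1/2}+C_4s.\tag{4.7}
$$
Here $C_1$ depends only on the weights. The constant $C_2$ is independent of $\eta,\tau,\gamma,s$, the constant $C_3$ is independent of $\gamma,s$, and $C_4$ is independent of $s$.

Moreover, $\|V-U\|_{L^2}\le C\eta+O(s)$, and the subdomains differ from $D_i(t)$ by a volume $O(s)$. Take $\eta$ small, then $\tau=\eta^2$, then $\gamma$ and $s$ small. Finally let $\varepsilon\to0$. ∎

For a fixed base state and fixed $K,\kappa$, the same estimates give
$$
\mathcal A\le C/\eta,\qquad\mathcal E\le C\tag{4.8}
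$$
once $\gamma$ and $s$ are small enough.

### 4.4. Approximation of general volume fractions

**Lemma 4.7.** If $\mathcal H(u,\theta)<\infty$, there are smooth fields $u^k$, compactly supported in $\Omega\times[0,T]$, such that $u^k\to u$ in $L^2(Q)$, $\chi^{u^k}\to\theta$ weakly-$*$, and
$$
\limsup_{k\to\infty}\iint\chi^{u^k}|\operatorname{div}u^k|^2\le\mathcal H(u,\theta).
$$

*Proof.* *Step 1: smoothing.* Assume $0\in\Omega$. Fix a small $\tau>0$ and put $\delta=\tau^2$. Extend $(\theta,\theta u,\theta g)$ by zero outside $\Omega$, and by $(\chi_0,0,0)$ for $t<0$. Delay it by $3\tau$. Contract space by the factor $1-\delta$, multiplying the velocity by the same factor. Then mollify in $(x,t)$ at a scale $c\delta$, with $c$ small enough that the support stays compact in $\Omega$. Call the result $(\theta',m',j')$, and set
$$
\bar\theta=\delta+(1-2\delta)\theta',\qquad\bar u=(1-2\delta)m'/\bar\theta,\qquad\bar g=(1-2\delta)j'/\bar\theta.
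$$
These functions are smooth, and
$$
\partial_t\bar\theta+\operatorname{div}(\bar\theta\bar u)=\bar\theta\bar g,\qquad\delta\le\bar\theta\le1-\delta,\qquad\|\bar\theta(\cdot,0)-\chi_0\|_{L^1(\Omega)}\le C\tau^2.\tag{4.9}
$$
Also $\bar u=0$ and $\bar g=0$ for $t\le2\tau$.

The Cauchy–Schwarz inequality in the convolution gives $\iint\bar\theta\bar g^2\le\iint\theta g^2$ and $\iint\bar\theta|\bar u|^2\le\iint\theta|u|^2$. As $\tau\to0$, we have $\bar\theta\to\theta$ in $L^1$ and $\bar\theta\bar u\to\theta u$ in $L^2$. Expanding the square yields
$$
\iint\bar\theta|\bar u-u|^2\to0.\tag{4.10}
$$

We now fix $\tau$ and denote the flow of $\bar u$ by $X_t$. Choose finitely many disjoint closed balls $B_l=B(x_l,r_l)\subset\Omega\setminus\Gamma(0)$, with $r_l\le r$, that leave uncovered a measure at most $r$.

*Step 2: seeding, for $0\le t\le\tau$.* For each $l$, choose a smooth path in $\Omega$ that starts in the fluid not containing $x_l$ and ends at $x_l$. Since $d\ge2$, the moving points can be kept distinct at all times. Let them be at rest near $t=0$ and $t=\tau$.

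Around each moving point, take the stream function or vector potential of its velocity, regarded as a constant field and normalized to vanish at the point. Cut it off at radius $s$. This gives a divergence-free field that is bounded uniformly in $s$, carries the points along their paths, and vanishes outside a fixed set of measure $O(s)$.

At time $\tau$, each $x_l$ lies in the interior of the opposite fluid. In $B_l$, use the volume coordinate $v=(|x-x_l|/r_l)^d$. Choose $\varepsilon$ so small that each *core* $\{v<\varepsilon\}$ lies in that opposite fluid.

*Step 3: inflation, for $t\ge\tau$.* Choose a smooth nondecreasing function $b$ on $[0,1]$ with $b=0$ near $0$ and $b(v)=v$ near $1$. Require that $b'=0$ on $[\varepsilon,1-\varepsilon]$ and $b'\le1$ on $[1-\varepsilon,1]$. Let $\beta(t)$ increase smoothly from $0$ for $t\le\tau$ to $\pi/2$ for $t\ge2\tau$, with $|\dot\beta|\le2/\tau$. Put
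$$
\vartheta_l(t)=\bar\theta(X_t(x_l),t),\qquad\lambda_l(t)=\sin^2\!\beta(t)\,|\vartheta_l(t)-\chi_0(x_l)|.
$$
Let $Y_t$ be the identity outside the balls. In $B_l$, let it be the radial diffeomorphism
$$
v\mapsto(1-\lambda_l)v+\lambda_lb(v),\qquad\text{with Jacobian }\ J=1-\lambda_l+\lambda_lb'.
$$
Let $w$ be the velocity field of $Y_t$. Define $\tilde u$ to be the seeding field for $t\le\tau$, and the velocity field of $X_t\circ Y_t$ for $t\ge\tau$.

Treating the sets $\{b'\ge1\}$ and $\{b'<1\}$ separately, we find
$$
\int_{B_l}|\operatorname{div}w|^2=|B_l|\,\dot\lambda_l^2\int_0^1\frac{(b'-1)^2}J\,dv\le|B_l|\,\dot\lambda_l^2\Big(\frac1{\lambda_l}+\frac1{1-\lambda_l}\Big).\tag{4.11}
$$
(When $\lambda_l=0$, also $\dot\lambda_l=0$ and $w=0$.) On $[\tau,2\tau]$, the right side is at most $4|B_l|\dot\beta^2|\bar\theta(x_l,0)-\chi_0(x_l)|$. By (4.9), the total contribution of this interval is at most $C\tau+o(1)$ as $r\to0$.

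The field $w$ is a compactly supported gradient in each ball, so $\|w\|_{L^2(B_l)}\le Cr\|\operatorname{div}w\|_{L^2(B_l)}$. The right side of (4.11) is at most $C_\tau|B_l|$. Hence $\tilde u\to\bar u$ in $L^2(Q)$ when we let $\varepsilon\to0$, then $s\to0$, then $r\to0$.

Now let $t\ge2\tau$. Then $\delta\le\lambda_l\le1-\delta$ and $|\partial_tJ/J|\le C_\tau$. Let $E_l$ be the core if $B_l\subset\Omega_1(0)$, and the shell $\{\varepsilon<v<1-\varepsilon\}$ otherwise. After seeding, fluid 2 differs from $\bigcup_lE_l$ by a set whose measure tends to zero. That set avoids the cores, so $J\le1$ on it and its contribution is negligible. Moreover,
$$
|Y_t(E_l)|=(\vartheta_l+O(\varepsilon))|B_l|.
$$
If $E_l$ is a shell, then $\partial_tJ/J=\dot\vartheta_l/\vartheta_l$ on $E_l$. If $E_l$ is a core, then
$$
\int_{E_l}\Big|\frac{\partial_tJ}J-\frac{\dot\vartheta_l}{\vartheta_l}\Big|^2J=\int_{E_l}\frac{\dot\lambda_l^2}{\lambda_l^2J}\le C_\tau\varepsilon|B_l|.
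$$
Along the flow, $\operatorname{div}\tilde u=\operatorname{div}\bar u+\partial_tJ/J$. By (4.9), $\operatorname{div}\bar u+\dot\vartheta_l/\vartheta_l=\bar g+O(r)$ on $X_t(B_l)$. Passing to the limit in the Riemann sums, we get $\chi^{\tilde u}\to\bar\theta$ weakly-$*$ on $\Omega\times(2\tau,T)$, and
$$
\begin{aligned}
\limsup\iint\chi^{\tilde u}|\operatorname{div}\tilde u|^2&\le\iint\bar\theta\bar g^2+C\tau,\\
\limsup\iint\chi^{\tilde u}|\tilde u-u|^2&\le\iint\bar\theta|\bar u-u|^2+\int_0^{2\tau}\!\!\int_\Omega|u|^2.
\end{aligned}
$$

*Step 4: the velocity in fluid 1.* Replace $\tilde u$ by $\zeta\tilde u+(1-\zeta)u^*$, where $u^*\in C_c^\infty(Q)^d$ is close to $u$. Here $0\le\zeta\le1$ equals $1$ near the closed space-time region of fluid 2, and is supported in a thin neighborhood of it. Neither $\chi^{\tilde u}$ nor the divergence integral changes. Letting $\tau\to0$ and using (4.10), a diagonal choice completes the proof. ∎

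### 4.5. Proof of Theorem 4.1

Suppose that $\mathcal H(u,\theta)<\infty$. Lemma 4.7, Proposition 4.6 and Lemma 3.2 give network states $\mathcal U^k\to(u,\theta)$ with $\limsup\mathcal R\le\omega_{\mathcal L_2}\mathcal H$. The diagonal choices are possible because the weak-$*$ topology is metrizable on bounded sets.

For the lower bound, let $\mathcal U^k\to(u,\theta)$. Pass to a subsequence realizing $\liminf\mathcal R$, which we may assume finite. By the Reynolds transport theorem, $(V^k,\chi^k)$ satisfies (2.2) with $g^k=\operatorname{div}V_2^k$. Along a further subsequence, $\chi^kg^k\rightharpoonup j$ in $L^2(Q)$. Since $\chi^kV^k\rightharpoonup\theta u$, identity (2.2) holds in the limit with $j$ in place of $\theta g$.

For every bounded function $\varphi$,
$$
\iint(2j\varphi-\theta\varphi^2)=\lim\iint\chi^k(2g^k\varphi-\varphi^2)\le\liminf\iint\chi^k|g^k|^2\le\frac{\liminf\mathcal R}{\omega_{\mathcal L_2}}.
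$$
Taking $\varphi$ supported in $\{\theta=0\}$ shows that $j=0$ there. Taking truncations of $g=j/\theta$ then gives $\omega_{\mathcal L_2}\iint\theta g^2\le\liminf\mathcal R$. ∎

**Remark 4.8.** Theorem 4.1 also holds after each of the following changes.

(i) The inertial terms may be deleted from $\mathcal M_i$. They were only ever estimated as errors.

(ii) Area measure in $\mathcal R_\Gamma$ may be replaced by the image of area measure on $\Gamma(0)$ under the flow of $V_2$. This corresponds to the advected sampling points of [1]. In Proposition 4.6, all interface points outside a set of initial area $O(s)$ follow the flow of $U_2$ and keep the residuals of the base state. The residuals at the other points are bounded independently of $s$.

(iii) Finitely many pressure observations may be added to the loss, as in [1, Section 5.2]. They can be matched by adding to $P_2$ bumps of vanishing duration, since $\mathcal R$ contains no time derivative of the pressure.

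### 4.6. Proof of Theorem 4.2

By the Cauchy–Schwarz inequality,
$$
\iint_{\Gamma^k}(1+|V_1^k|)\big(|V_1^k-V_2^k|+|(\sigma_1^k-\sigma_2^k-G)n|\big)\le2(\mathcal A\mathcal R_\Gamma)^{1/2}\to0.\tag{4.12}
$$
Pass to a subsequence along which $V^k\rightharpoonup u$ in $L^4$, $\chi^k\to\theta$ weakly-$*$, and the piecewise gradients of $V^k$ converge weakly in $L^2$. Integrate by parts in each subdomain against functions that are smooth on $\overline Q$. The interface terms vanish in the limit by (4.12). Hence $u\in L^2(0,T;H^1)$, the piecewise gradients converge to $\nabla u$, the trace of $u$ is $v^b$, and $\operatorname{div}u=0$.

Next, test the momentum residuals with a field $\Phi$ as in (2.3), and use the Reynolds transport theorem. The pair $(V^k,\chi^k)$, with piecewise gradients, satisfies (2.3) with the additional right-hand side
$$
\begin{aligned}
&\sum_i\iint_{\Omega_i^k}\big(\mathcal M_i(V_i^k,P_i^k)+\rho_iV_i^k\operatorname{div}V_i^k\big)\cdot\Phi\\
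&\qquad+\iint_{\Gamma^k}\Big[(\sigma_1^k-\sigma_2^k-G)n-\rho_1\big((V_1^k-V_2^k)\cdot n\big)V_1^k\Big]\cdot\Phi .
\end{aligned}\tag{4.13}
$$
By (4.12) and the hypotheses, this is $o(1)\|\Phi\|_{L^\infty}$.

We now prove strong convergence. Extended by zero, $V^k$ is bounded in $L^1(0,T;BV(\mathbb R^d))\cap L^4$. Its spatial mollifications therefore approximate it in $L^2(Q)$, uniformly in $k$. Mollification is a compact operator on $L^2(\Omega)$. So for any orthonormal basis $(e_l)$ of $L^2(\Omega)^d$, the tails of the expansion of $V^k-u$ are uniformly small in $L^2(Q)$. Consequently,
$$
\iint b^k\cdot(V^k-u)\to0\tag{4.14}
$$
whenever $b^k$ is bounded in $L^2(Q)$ and, for each $l$, one of the sequences $(b^k,e_l)$ and $(V^k,e_l)$ is precompact in $L^2(0,T)$.

By the Helmholtz decomposition, we can choose each $e_l$ to be either smooth, compactly supported and divergence free, or equal to $\nabla\varphi_l$ with $\varphi_l\in C^\infty(\overline\Omega)$.

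First take $b^k=\chi^kZ$ with $Z$ smooth. By the transport identity, $(b^k,e_l)$ is bounded in $H^1(0,T)$. Thus (4.14) gives
$$
\chi^k(V^k-u)\rightharpoonup0\quad\text{in }L^2(Q).\tag{4.15}
$$

Then take $b^k=\rho^kV^k$. If $e_l$ is of the first kind, (4.13) bounds $(b^k,e_l)$ in $BV(0,T)$. If $e_l=\nabla\varphi_l$, integration by parts and (4.12) give
$$
(V^k,e_l)\to\int_{\partial\Omega}\varphi_l\,v^b\cdot\nu\quad\text{in }L^1(0,T),
$$
where $\nu$ is the outer normal. The convergence also holds in $L^2(0,T)$, by the $L^4$ bound. Hence (4.14) applies. Together with (4.15), it gives $\iint\rho^k|V^k-u|^2\to0$.

It follows that $\theta$ satisfies (2.2) with $g=0$. Extend $u$ to a field in $L^2(0,T;H^1(\mathbb R^d))$ and $\theta$ by zero, and put $(u,\theta)=(0,\chi_0)$ for $t<0$. Since $\theta\operatorname{div}u=0$, renormalization shows that $\int\theta(1-\theta)\,dx$ is constant in time, and hence zero. Thus $\theta\in\{0,1\}$, and $\chi^k\to\theta$ strongly. We can now pass to the limit in every term of (2.3). ∎

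If (2.1) has a smooth solution whose interface stays inside $\Omega$, Lemma 3.2 provides networks satisfying the hypotheses of Theorem 4.2. One may then minimize $\mathcal R+\mathcal A\mathcal R_\Gamma$ subject to $\mathcal E\le E_0$, with $E_0$ large. Every minimizing sequence has a subsequence that converges to a weak solution.

## 5. Examples

Both examples are analytical. We take $f_i=0$, $G=0$, $v^0=0$ and $v^b=0$, so that the exact solution is at rest.

### 5.1. Example 1: The case of an arbitrary volume-preserving motion

Let $u\in C_c^\infty(Q)^d$ be divergence free. Then $\mathcal H(u,\chi^u)=0$. By Theorem 4.1, there are networks with $\mathcal R\to0$ and $V^k\to u$. Since $\chi^u$ is an indicator function, the subdomains converge strongly as well. The computed drop may thus translate, rotate or deform in any volume-preserving way while the true drop stays still.

Taking large multiples of $u$, we obtain networks with
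$$
\mathcal R(\mathcal U^k)\to0,\qquad\|V^k\|_{L^2(Q)}\to\infty.
$$
Hence the constant in an error estimate such as [1, Theorem 4.1] cannot depend only on the data and the exact solution in the solution-driven case. For a prescribed interface, by contrast, a strong $L^2$ limit with vanishing loss solves the Navier–Stokes equations inside each fluid. This follows by testing with divergence-free fields supported in one subdomain.

### 5.2. Example 2: The case of critical interface area

Let $K\subset\Omega\setminus\Gamma(0)$ be a closed cube. Let $u\ne0$ be smooth, divergence free, and compactly supported in $\operatorname{int}K\times(0,T)$. In Proposition 4.6 we may take $(U,\Pi)=(u,0)$, the single interval $I=[0,T]$, and $\kappa=1$ on $\operatorname{supp}u$. The first two terms on the right of (4.7) are then absent. With $\tau=\eta^2$ and $\gamma,s$ small, estimates (4.7), (4.8) and Lemma 3.2 give network states with
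$$
\mathcal U^\eta\to(u,\chi_0),\qquad\mathcal E\le C,\qquad\mathcal R\le C\eta,\qquad\mathcal A\,\mathcal R_\Gamma\le C.
$$
The limit is not a weak solution, since $\Phi=u$ in (2.3) would give $\mathbb Du=0$. Thus the condition $\mathcal A\mathcal R_\Gamma\to0$ in Theorem 4.2 cannot be weakened to boundedness.

Conversely, consider any sequence with this limit, with $\mathcal E$ bounded and $\mathcal R\to0$. Theorem 4.2 shows that $\liminf\mathcal A\mathcal R_\Gamma>0$. The weighted area used by the construction is therefore of optimal order.

## 6. Conclusion

We have computed the relaxation of the least-squares loss for two-phase flow with a solution-driven interface. It retains only the conservation of volume of the fluid whose velocity moves the interface. Every other residual can be transferred to a large, thin sheet and made arbitrarily small there. Under a bulk bound on the velocity, weighting the interface loss by $\mathcal A$ restores convergence, and no smaller power of $\mathcal A$ does so.

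Theorem 4.1 concerns networks of unrestricted size, and does not assert that a particular optimizer finds the spurious states. Theorem 4.2 gives neither a rate nor uniqueness of the limit. Surface tension would penalize the edges of the sheets, and the relaxed loss in that case remains to be determined.
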